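\documentclass[pre,amsmath,amssymb]{revtex4}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eop}{\hfill$\square$}
\begin{document}

\title{Positive Roots of Gaussian Random Polynomials as a Thinned Point Process\\ and Optimal Bounds on Gap Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider real polynomials with independent centered Gaussian coefficients of arbitrary variances. Let $\mu$ be the mean number of roots in an interval of the positive axis, and let $P_0$ be the probability that this interval contains no root. The mean field theory of Schehr and Majumdar approximates $P_0$ by $e^{-\mu}$. We prove that $P_0\geq 4^{-\mu}$ for every degree and every choice of variances. For each $\mu$ we find the exact infimum of $P_0$, which is $4^{-\mu}$ when $2\mu$ is an integer, and we show that the supremum is $1$. The lower bound follows from a structure theorem: the positive roots are distributed as the points that remain when each point of another point process is erased independently with probability $1/2$. The same holds for the zeros of every continuously differentiable centered Gaussian process with positive variance and totally nonnegative covariance, including the diffusion equation with white noise initial conditions in any dimension $d$. In this setting the variance of the number of zeros is at least $\mu/2$, and the constant is optimal. For the persistence exponents we obtain $\theta(d)\leq \pi^{-1}\log 2\,\sqrt{d/2}$ and $\theta_\infty\leq\pi^{-1}\log 4=0.4412\ldots$, where simulations give $\theta_\infty=0.417(3)$.
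\end{abstract}

\maketitle

\section{Introduction}

For a smooth Gaussian process, the mean number of zeros in an interval is given by an explicit formula. The probability that there is no zero, called the persistence or gap probability, is known in very few cases. A standard example is the diffusion equation $\partial_t\phi=\nabla^2\phi$ in dimension $d$, started from white noise. At a fixed point of space, and in the variable $T=\log t$, the normalized field is a Gaussian stationary process (GSP) with correlator
\begin{equation}\label{gsp}
a(T)=[\cosh(T/2)]^{-d/2}\;.
\end{equation}
It has no zero in $[0,T]$ with probability $e^{-\theta(d)T+o(T)}$. We write $\theta_\infty$ for the corresponding exponent of the GSP with correlator $e^{-T^2/2}$, which describes the limit of large $d$.

The same exponents govern the real roots of random polynomials
\begin{equation}\label{poly}
Q_n(x)=\sum_{i=0}^n c_i\,a_i\,x^i\;.
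\end{equation}
Throughout, the $a_i$ are independent standard Gaussian variables, the weights $c_i\geq0$ are not all zero, and $\langle\ldots\rangle$ denotes expectation. Schehr and Majumdar \cite{SM} related $\theta(d)$ to the generalized Kac polynomials ($c_0=1$, $c_i=i^{(d-2)/4}$). They related $\theta_\infty$ to the Weyl polynomials ($c_i^2=1/i!$) and to the binomial polynomials ($c_i^2=\binom ni$). These relations extend the result of Ref.~\cite{DPSZ} for $d=2$, and they have since been proved \cite{DM,CP}. The value $\theta(2)=3/16$ is now known \cite{PS,FTZ}.

Let $N(I)$ be the number of zeros in an interval $I$, let $\mu=\langle N(I)\rangle$, and let $P_k(I)=\Prob(N(I)=k)$. A central tool of Ref.~\cite{SM} is a mean field (MF) theory that treats the roots as a Poisson process. It uses only their density and gives
\begin{equation}\label{MF}
P_0^{\rm MF}=e^{-\mu}\;,\qquad \log P_k^{\rm MF}\simeq-\mu\,\varphi_{\rm MF}(k/\mu)\;,\qquad \varphi_{\rm MF}(y)=1+y\log y-y\;.
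\end{equation}
The true limit of $-\mu^{-1}\log P_0$ is $3\pi/8\simeq1.18$ for Kac polynomials, and $\pi\theta_\infty\simeq1.31$ for Weyl and binomial polynomials. How large can this ratio be? More generally, what is the most that the mean number of roots can say about the gap probability?

We answer these questions for intervals of the positive axis (the negative axis is equivalent by symmetry). The largest possible ratio is $\log4\simeq1.386$, and the extreme case is a binomial law for $N(I)$. The reason is that the roots are a \emph{half-thinning}. This means that they have the law of the points kept when each point of a \emph{parent} point process is kept independently with probability $1/2$.

The closest earlier result concerns the exactly solvable case $d=2$, $n=\infty$. There the real zeros form a Pfaffian process \cite{MS}, which also describes the exit times of annihilating Brownian motions \cite{PS,FTZ}. Annihilating particles are a half-thinning of coalescing ones \cite{Arratia,FTZ}, so this instance of our theorem is implicit in those works. For renewal processes, a link between thinning and monotone sign averages appears in Ref.~\cite{Bengtsson}. In terms of signs, our theorem is a ``divide and color'' representation in the sense of Ref.~\cite{ST}. Such representations were known for Gaussian free fields, and nonnegative correlations alone were known to be insufficient \cite{FS}. Our proof uses total positivity, and needs neither a Pfaffian nor a Markov structure.

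The results and the plan of the paper are as follows.
\begin{enumerate}
\item Section II collects the facts on total positivity that we need. It defines the class of \emph{admissible} Gaussian processes, which contains every $Q_n$ on $(0,\infty)$ and the two GSPs above.
\item Section III contains the results. In Section III-A we prove that the zeros of an admissible process are a half-thinning. In Section III-B we deduce that, for such a process and any interval with $\mu<\infty$,
\begin{equation}\label{intro1}
P_0(I)\geq4^{-\mu}\;,\qquad \Var N(I)\geq\mu/2\;.
\end{equation}
We construct polynomials showing that both constants are optimal, and that $\mu$ alone gives no upper bound on $P_0$. We also obtain
\begin{equation}\label{intro2}
\theta(d)\leq\frac{\log2}{\pi}\sqrt{\frac d2}\;,\qquad\theta_\infty\leq\frac{\log4}{\pi}\;.
\end{equation}
In Section III-C we find the optimal upper envelope, on $0\leq y<2$, for the large deviation functions that replace $\varphi_{\rm MF}$, assuming that $N(I)/\mu\to1$ in probability. Section III-D examines the hypotheses.
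\item Section IV lists some open questions. Two approximation arguments are given in Appendices A and B.
\end{enumerate}

\section{A short review of total positivity}

\subsection{Totally nonnegative matrices}

A real matrix is \emph{totally nonnegative} (TN) if all its minors are nonnegative. Let $E_{ij}$ be the matrix units, and let $\Sigma_m$ be the $m\times m$ diagonal matrix with entries $(-1)^i$. We use four classical facts \cite{Karlin,FJ}.
\begin{itemize}
\item[(T1)] A product of TN matrices is TN (Cauchy--Binet formula).
\item[(T2)] If $C$ is an invertible $m\times m$ TN matrix, then $\Sigma_mC^{-1}\Sigma_m$ is TN (Jacobi's formula for the minors of an inverse).
\item[(T3)] An invertible TN matrix can be written as $LDU$, where $D$ is diagonal with positive entries, and $L$ and $U^{\mathsf T}$ are products of matrices $1+cE_{j,j-1}$ with $c\geq0$ (Whitney--Loewner factorization). If the matrix is symmetric, then $U=L^{\mathsf T}$, by uniqueness of the $LDU$ decomposition.
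\item[(T4)] If $u_1<\dots<u_r$ and $\lambda_1<\dots<\lambda_r$, then $\det(e^{u_i\lambda_j})>0$.
\end{itemize}
Let ${\cal G}_m$ be the class of centered Gaussian vectors in $\mathbb R^m$ whose covariance matrix is invertible and TN. By (T1), this class is stable under the \emph{elementary moves}
\begin{equation}\label{move}
X_j\ \to\ X_j+c\,X_{j-1}\;,\qquad 2\leq j\leq m\;,\quad c\geq0\;,
\end{equation}
in which the other coordinates are unchanged. By (T3), every vector of ${\cal G}_m$ is obtained in law from a vector with independent coordinates by finitely many such moves.

\subsection{Admissible processes}

A centered Gaussian process $X$ on an open interval $J$, with covariance $C(x,y)$, is called \emph{admissible} if
\begin{itemize}
\item[(i)] its paths are almost surely $C^1$, and $C(x,x)>0$ on $J$;
\item[(ii)] the matrix $(C(x_i,x_j))$ is TN for all $x_1<\dots<x_m$ in $J$.
\end{itemize}
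Under (i), Bulinskaya's lemma \cite[Prop.~1.20]{AW} states that almost surely $X$ and $X'$ have no common zero. Hence each compact subset of $J$ contains finitely many zeros, and $X$ changes sign at each of them.

Condition (ii) holds for every covariance of the form
\begin{equation}\label{laplace}
C(x,y)=g(x)g(y)\int e^{\lambda(u(x)+u(y))}\,\nu(d\lambda)\;,
\end{equation}
with $g>0$, $u$ strictly increasing and $\nu$ a positive measure. Indeed, by the integral form of the Cauchy--Binet formula, a minor $\det(C(x_i,y_j))$ of order $r$ is a positive multiple of
\[
\int_{\lambda_1<\dots<\lambda_r}\det\big(e^{u(x_i)\lambda_j}\big)\det\big(e^{u(y_i)\lambda_j}\big)\prod_{j}\nu(d\lambda_j)\;,
\]
and this is nonnegative by (T4). The following smooth processes are therefore admissible.

{\bf Polynomials.} For $Q_n$ on $J=(0,\infty)$, take $g=1$, $u=\log x$ and $\nu=\sum_ic_i^2\delta_i$.

{\bf Diffusion equation.} For the GSP (\ref{gsp}) on $J=\mathbb R$, with any real $d>0$, take $g\propto e^{-dT/4}$, $u=-e^{-T}$ and $\nu(d\lambda)=\lambda^{d/2-1}d\lambda$ on $\lambda>0$.

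{\bf Infinite dimension.} For the correlator $e^{-(T-T')^2/2}$, take $g=e^{-T^2}$, $u=T$, and let $\nu$ be the standard Gaussian law.

\section{Random polynomials and admissible processes}

\subsection{The zeros as a thinned point process}

{\bf Theorem 1.} {\it Let $X$ be admissible on $J$. There is a simple, locally finite point process $\Pi$ on $J$, unique in law, whose half-thinning has the law of the zero set of $X$.}

Equivalently, $\sgn X$ can be sampled by cutting $J$ at the points of $\Pi$ and giving independent fair signs to the pieces. To see the equivalence, note that such a coloring changes sign at each cut independently with probability $1/2$. Also, by the symmetry $X\to-X$, the sign of $X$ at a fixed point is fair and independent of the zero set.

The thinning operation can always be inverted formally, but the result is in general a signed measure. The content of the theorem is that this measure is positive. We first prove this for Gaussian vectors, by induction on their dimension.

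\subsubsection{Removing a sign change}

For $x\in\mathbb R^m$, let
\[
Z(x)=\{j\in\{2,\dots,m\}:\ x_{j-1}x_j<0\}
\]
be its set of sign changes. Fix $j\in\{2,\dots,m\}$. For $u>0$ define an injective linear map $V_u:\mathbb R^{m-1}\to\mathbb R^m$ by
\begin{equation}\label{Vu}
V_u\,y=(y_1,\dots,y_{j-1},\,-u\,y_{j-1},\,-y_j,\dots,-y_{m-1})\;.
\end{equation}
This map inserts a sign change at position $j$ and keeps all the other sign changes.

{\bf Lemma 1.} {\it Let $X\in{\cal G}_m$ with $m\geq2$. There are vectors $Y^u\in{\cal G}_{m-1}$ and numbers $\kappa(u)>0$ such that, whenever $F(X)$ is integrable,}
\begin{equation}\label{merge}
\big\langle F(X)\,{\bf 1}\{j\in Z(X)\}\big\rangle=\int_0^\infty du\,\kappa(u)\,\big\langle F(V_uY^u)\,|Y^u_{j-1}|\big\rangle\;.
\end{equation}

{\it Proof.} Let $C$ be the covariance of $X$ and $p$ its density. The map $(y,u)\mapsto V_uy$ is a bijection from $\{y_{j-1}\neq0\}\times(0,\infty)$ onto $\{x_{j-1}x_j<0\}$, and its Jacobian has absolute value $|y_{j-1}|$. As a function of $y$, $p(V_uy)$ is a positive constant $\kappa(u)$ times the density of a centered Gaussian vector $Y^u$ with inverse covariance $H=V_u^{\mathsf T}C^{-1}V_u$. This proves Eq.~(\ref{merge}).

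It remains to show that $H^{-1}$ is TN. The matrix $W=\Sigma_mV_u\Sigma_{m-1}$ acts by
\[
Wy=(y_1,\dots,y_{j-1},\,u\,y_{j-1},\,y_j,\dots,y_{m-1})\;.
\]
Each of its minors equals $0$, $1$ or $u$, so $W$ is TN. By (T1) and (T2), the matrix
\[
\Sigma_{m-1}H\Sigma_{m-1}=W^{\mathsf T}(\Sigma_mC^{-1}\Sigma_m)W
\]
is TN. It is invertible, and applying (T2) to it shows that $H^{-1}$ is TN. \eop

\subsubsection{A sign inequality}

Lemma 1 lowers the dimension but introduces a factor $|Y^u_{j-1}|$. The induction must therefore allow arbitrary monomial weights. Write $\sigma_i=\sgn X_i$, and write $|X|^\alpha=\prod_i|X_i|^{\alpha_i}$ for a vector $\alpha$ of nonnegative integers.

{\bf Proposition 1.} {\it For every $X\in{\cal G}_m$, every such $\alpha$ and every $S\subseteq\{2,\dots,m\}$,}
\begin{equation}\label{key}
A_X(S,\alpha):=(-1)^{|S|}\,\big\langle\sigma_1\sigma_m\,|X|^\alpha\,{\bf 1}\{S\subseteq Z(X)\}\big\rangle\ \geq\ 0\;.
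\end{equation}

Since $\sigma_1\sigma_m=(-1)^{|Z(X)|}$, the case $\alpha=0$ has a simple meaning. Given sign changes at prescribed places, the number of other sign changes is at least as likely to be even as to be odd.

{\it Proof.} For $m=1$ we have $S=\emptyset$ and $\sigma_1\sigma_m=1$, so the claim holds. Let $m\geq2$, and assume the claim in dimension $m-1$.

{\it Step 1: $S$ is not empty.} Choose $j\in S$. Let $h\geq0$ be a measurable function such that $|X|^\alpha h(|X_j/X_{j-1}|)$ is integrable. We prove the stronger inequality
\begin{equation}\label{step1}
(-1)^{|S|}\,\big\langle\sigma_1\sigma_m\,|X|^\alpha\,h(|X_j/X_{j-1}|)\,{\bf 1}\{S\subseteq Z(X)\}\big\rangle\geq0\;.
\end{equation}
Put
\begin{align*}
S'&=\{i:\ i\in S,\ i<j\}\cup\{i-1:\ i\in S,\ i>j\}\;,\\
\alpha'&=(\alpha_1,\dots,\alpha_{j-2},\ \alpha_{j-1}+\alpha_j+1,\ \alpha_{j+1},\dots,\alpha_m)\;,
\end{align*}
so that $|S'|=|S|-1$. Let $x=V_uy$, where $y$ has no zero coordinate. Equation (\ref{Vu}) gives
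\[
|x_j/x_{j-1}|=u\;,\qquad \sgn(x_1x_m)=-\sgn(y_1y_{m-1})\;,\qquad |x|^\alpha\,|y_{j-1}|=u^{\alpha_j}|y|^{\alpha'}\;.
\]
Moreover, $S\subseteq Z(x)$ if and only if $S'\subseteq Z(y)$. By Lemma 1, the left side of Eq.~(\ref{step1}) equals
\[
\int_0^\infty du\,\kappa(u)\,h(u)\,u^{\alpha_j}\,A_{Y^u}(S',\alpha')\;,
\]
which is nonnegative by the induction hypothesis. Taking $h=1$ gives Eq.~(\ref{key}).

{\it Step 2: $S$ is empty.} If the coordinates of $X$ are independent, then $A_X(\emptyset,\alpha)=0$ for all $\alpha$, by the symmetry $X_1\to-X_1$. It therefore suffices to show that an elementary move (\ref{move}) preserves the property that $A_X(\emptyset,\alpha)\geq0$ for all $\alpha$.

Let $X\in{\cal G}_m$ have this property. Let $\tilde X$ be the result of the move, with signs $\tilde\sigma_i$, and set $u=|X_j/X_{j-1}|$. Almost surely,
\[
\tilde X_j=\sigma_j|X_{j-1}|\times\begin{cases}u+c\;,&j\notin Z(X)\;,\\ u-c\;,&j\in Z(X)\;.\end{cases}
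\]
Fix $\alpha$ and put $r=\alpha_j$. Let $\beta$ be obtained from $\alpha$ by replacing $(\alpha_{j-1},\alpha_j)$ with $(\alpha_{j-1}+r,0)$. Since $j\geq2$, the first coordinate is unchanged. Thus, almost surely,
\begin{equation}\label{step2}
\tilde\sigma_1\tilde\sigma_m|\tilde X|^\alpha=\sigma_1\sigma_m\,|X|^\beta\,(u+c)^r\ -\ \sigma_1\sigma_m\,|X|^\beta\,h(u)\,{\bf 1}\{j\in Z(X)\}\;,
\end{equation}
where
\[
h(u)=\begin{cases}(u+c)^r-|u-c|^r\;,&j<m\;,\\ (u+c)^r-\sgn(u-c)\,|u-c|^r\;,&j=m\;.\end{cases}
\]
The quantity
\[
|X|^\beta(u+c)^r=(|X_j|+c|X_{j-1}|)^r\prod_{i\neq j}|X_i|^{\alpha_i}
\]
is a polynomial in the $|X_i|$ with nonnegative coefficients. The first term on the right of Eq.~(\ref{step2}) therefore has nonnegative mean, by the assumption on $X$. In both cases $0\leq h(u)\leq2(u+c)^r$, so the second term is integrable. Taken with its minus sign, it has nonnegative mean by Eq.~(\ref{step1}) with $S=\{j\}$. Hence $A_{\tilde X}(\emptyset,\alpha)\geq0$. \eop

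\subsubsection{Construction of the parent process}

Let $X$ be a centered Gaussian vector with positive variances and a TN covariance matrix. Define
\begin{equation}\label{weights}
w(S)=2^{|S|}\,\big\langle(-1)^{|Z(X)|-|S|}\,{\bf 1}\{S\subseteq Z(X)\}\big\rangle\;,\qquad S\subseteq\{2,\dots,m\}\;.
\end{equation}
If the covariance is invertible, then $w(S)=2^{|S|}A_X(S,0)\geq0$. Appendix A extends the inequality $w(S)\geq0$ to singular covariances. Expanding the product on the right below gives the identity
\begin{equation}
\sum_Sw(S)\prod_{j\in S}v_j=\Big\langle\prod_{j\in Z(X)}(2v_j-1)\Big\rangle\;.
\end{equation}
With $v_j=1$, it shows that $w$ is a probability distribution. With $v_j=(1+z_j)/2$, the left side is the generating function of the half-thinning of a random set of law $w$, and the right side is the generating function of $Z(X)$. Thus $Z(X)$ is a half-thinning.

In Appendix B we apply this to the values of an admissible process on finer and finer grids. This gives the existence of $\Pi$.

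For uniqueness, observe that a half-thinning of a nonempty finite set has even size with probability exactly $1/2$. So, for every Borel set $B$ with compact closure in $J$,
\begin{equation}\label{void}
\Prob(\Pi\cap B=\emptyset)=\langle(-1)^{N(B)}\rangle\;.
\end{equation}
The law of a simple point process is determined by these void probabilities \cite{Kallenberg}. This completes the proof of Theorem 1. \eop

Equation (\ref{void}) identifies each sign correlation $\langle\sgn X(x_1)\cdots\sgn X(x_{2r})\rangle$, with $x_1<\dots<x_{2r}$, as the probability that $\Pi$ avoids $(x_1,x_2)\cup\dots\cup(x_{2r-1},x_{2r})$. In particular the gap probability of the parent is explicit:
\begin{equation}
\Prob\big(\Pi\cap(a,b)=\emptyset\big)=\frac2\pi\arcsin\frac{C(a,b)}{\sqrt{C(a,a)C(b,b)}}\;.
\end{equation}

\subsection{Gap probability}

From now on $I\subseteq J$ is an interval with $\mu<\infty$. We write $N=N(I)$, and $M$ for the number of points of $\Pi$ in $I$. By Theorem 1 we may realize $N$ as the number of heads in $M$ fair coin tosses. Therefore
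\begin{equation}\label{mixture}
P_k(I)=\Big\langle\binom Mk\,2^{-M}\Big\rangle\;,\qquad\langle M\rangle=2\mu\;.
\end{equation}

\subsubsection{The lower bound}

Write $2\mu=\ell+f$, with $\ell$ an integer and $0\leq f<1$. Let $N^*_\mu$ be a sum of $\ell+1$ independent Bernoulli variables, $\ell$ of them with mean $1/2$ and one with mean $f/2$.

{\bf Theorem 2.} {\it Let $X$ be admissible and $\mu<\infty$. For every nonnegative convex function $\Phi$ on $\{0,1,2,\dots\}$,
\begin{equation}\label{convex}
\langle\Phi(N)\rangle\geq\langle\Phi(N^*_\mu)\rangle\;.
\end{equation}
In particular,}
\begin{equation}\label{bounds}
P_0(I)\geq2^{-\ell}\Big(1-\frac f2\Big)\geq4^{-\mu}\;,\qquad \Var N\geq\frac\mu2+\frac{f(1-f)}4\;.
\end{equation}

{\it Proof.} Let $\xi_j$ be the number of heads in $j$ fair tosses, and set $G(j)=\langle\Phi(\xi_j)\rangle$. Then
\[
G(j+2)-2G(j+1)+G(j)=\tfrac14\big\langle\Phi(\xi_j+2)-2\Phi(\xi_j+1)+\Phi(\xi_j)\big\rangle\geq0\;.
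\]
So the piecewise linear interpolation of $G$ is convex. Jensen's inequality gives
\[
\langle\Phi(N)\rangle=\langle G(M)\rangle\geq(1-f)\,G(\ell)+f\,G(\ell+1)=\langle\Phi(N^*_\mu)\rangle\;.
\]
For Eq.~(\ref{bounds}), take $\Phi(k)=\delta_{k,0}$ and $\Phi(k)=(k-\mu)^2$, and use $1-f/2\geq2^{-f}$ on $[0,1]$. \eop

For comparison, the classical route to a lower bound uses Slepian's inequality \cite{Slepian}. It states that raising the covariances of a centered Gaussian vector, at fixed variances, cannot lower the probability that all coordinates are nonnegative. One cuts $I$ into cells of mean $\mu_0<1$, on each of which $X>0$ with probability at least $(1-\mu_0)/2$. The best choice of $\mu_0$ gives the decay rate $2.678\ldots$ per zero, in place of $\log4=1.386\ldots$.

As for the variance, its order $\log n$ was recently established for weights $c_i\asymp(1+i)^\tau$ with $\tau>-1/2$, and for a wide class of coefficient laws \cite{Nguyen}. For Gaussian coefficients on a half-line, Eq.~(\ref{bounds}) gives an explicit lower bound at every degree, with no condition on the weights.

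\subsubsection{Optimality: two families of polynomials}

{\bf Theorem 3.} {\it Fix $\mu>0$. Consider all polynomials (\ref{poly}) and all intervals $I\subseteq(0,\infty)$ with $\langle N(I)\rangle=\mu$.
\begin{itemize}
\item[(a)] There is a family of these, of fixed degree, along which $N(I)$ converges in law to $N^*_\mu$. Hence the right side of Eq.~(\ref{convex}) is the infimum of the left side, and $\inf P_0(I)=2^{-\ell}(1-f/2)$.
\item[(b)] One has $\sup P_0(I)=1$.
\end{itemize}}

In both parts we use the continuity of $b\mapsto\langle N((0,b))\rangle$. It holds because the number of roots is bounded and a given point is almost surely not a root.

{\it Proof of (a).} We use rapidly decreasing weights, which are known to push the roots onto the real axis \cite{SM2}. Take $n=\ell+1$ and $c_i=R^{-i^2}$, with $R\to\infty$. At the point $x_i=R^{2i}$ we have $c_jx_i^j=R^{i^2-(j-i)^2}$. Consequently, on the event
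\begin{equation}\label{ER}
{\cal E}_R=\Big\{\min_i|a_i|>R^{-1}\sum_j|a_j|\Big\}\;,
\end{equation}
$Q_n(x_i)$ has the sign of $a_i$ for every $i=0,\dots,n$. The probability of ${\cal E}_R$ tends to $1$.

On ${\cal E}_R$ there is a root in $(x_{i-1},x_i)$ whenever $a_{i-1}a_i<0$. By Descartes' rule of signs there is exactly one in each such interval, and there are no other positive roots. Thus $\langle N((0,\infty))\rangle\to n/2>\mu$. For large $R$ we can therefore choose $I=(0,b_R)$ with $\langle N(I)\rangle=\mu$.

The parent $\Pi$ has at most $n$ points almost surely, since all its points may survive the thinning. By Eq.~(\ref{void}), the probability that it avoids $(x_{i-1},x_i)$ tends to $\langle\sgn(a_{i-1}a_i)\rangle=0$. So, with probability tending to $1$, $\Pi$ has exactly one point in each of these $n$ intervals and no other point. On that event $M$ equals $j_R$ or $j_R+1$, where $j_R$ is the number of indices $1\leq i\leq n$ with $x_i\leq b_R$.

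Since $M\leq n$ and $\langle M\rangle=2\mu$, every subsequential limit law of $M$ has mean $2\mu$ and is supported on two consecutive integers. The only such law is $(1-f)\delta_\ell+f\delta_{\ell+1}$. Equation (\ref{mixture}) now gives the claim. \eop

{\it Proof of (b).} Let $m\geq1$ and $R\geq2$ be integers, and put $\varepsilon=m^{-3/4}$, $\lambda_0=0$ and $\lambda_j=R^{2j}$ for $j\geq1$. After relabeling the Gaussian coefficients,
\[
Q(x)=a_0+\varepsilon\sum_{j=1}^ma_j\,x^{\lambda_j}
\]
is of the form (\ref{poly}). Let $U_j=a_0+\varepsilon(a_1+\dots+a_j)$. Summation by parts gives
\[
Q(x)=\sum_{j=0}^{m-1}U_j\,(x^{\lambda_j}-x^{\lambda_{j+1}})+U_m\,x^{\lambda_m}\;.
\]
So $Q$ has no root in $(0,1)$ if all the $U_j$ have the same sign. By Kolmogorov's maximal inequality, for every $R$,
\[
1-P_0((0,1))\leq\Prob\big(|a_0|\leq m^{-1/8}\big)+\Prob\big(\max_j|U_j-a_0|\geq m^{-1/8}\big)\leq m^{-1/8}+m^{-1/4}\;.
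\]
On the other hand, at the increasing points $y_j=\exp(-R^{-2j-1})$, $0\leq j\leq m$, we have $Q(y_j)\to U_j$ as $R\to\infty$. By Fatou's lemma,
\[
\liminf_{R\to\infty}\langle N((0,1))\rangle\geq\sum_{j=1}^m\Prob(U_{j-1}U_j<0)=\frac1\pi\sum_{j=1}^m\arctan\frac{\varepsilon}{\sqrt{1+(j-1)\varepsilon^2}}\geq\frac m\pi\arctan\frac{\varepsilon}{\sqrt2}\;.
\]
The last expression grows like $m^{1/4}$. Taking $m$ and then $R$ large makes $P_0((0,1))$ as close to $1$ as we wish, while $\langle N((0,1))\rangle>\mu$. We finally shrink the interval until the mean equals $\mu$, which cannot decrease $P_0$. \eop

\subsubsection{Consequences for the persistence exponents}

{\bf Diffusion equation and generalized Kac polynomials.} By Rice's formula \cite{AW}, the zeros of the GSP (\ref{gsp}) have density $\pi^{-1}\sqrt{-a''(0)}=(2\pi)^{-1}\sqrt{d/2}$. Theorem 2 gives, for all $0<t_1<t_2$,
\begin{equation}
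\Prob\big(\phi({\bf x},t)\neq0\ \text{for all}\ t\in[t_1,t_2]\big)\geq(t_1/t_2)^{\pi^{-1}\log2\,\sqrt{d/2}}\;.
\end{equation}
This proves the first bound of Eq.~(\ref{intro2}).

For $d\geq2$, the best published bounds that we know are $\frac3{16}\sqrt{d/2}\leq\theta(d)\leq\frac3{32}d$. They combine the monotonicity properties in Ref.~\cite[Lemma 1.1]{DM} with $\theta(2)=3/16$. Our upper bound is smaller for every $d\geq3$, though not for $d\leq2$. With the earlier lower bound it gives
\begin{equation}\label{twosided}
0.1875\leq\frac{\theta(d)}{\sqrt{d/2}}\leq0.2207\qquad\text{for all }d\geq2\;.
\end{equation}

{\bf Weyl polynomials.} The GSP with correlator $e^{-T^2/2}$ has density of zeros $1/\pi$, so Theorem 2 gives the second bound of Eq.~(\ref{intro2}). Since $\theta(d)/\sqrt{d/2}\to\theta_\infty/2$ as $d\to\infty$ \cite{DM}, we have
\begin{equation}
0.375\leq\theta_\infty\leq\frac{\log4}\pi=0.4412\ldots\;.
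\end{equation}
The upper bound is within $6\%$ of the simulation value $0.417(3)$ quoted in Ref.~\cite{SM}. It bounds the constant in the probability $\exp(-2\theta_\infty\sqrt n+o(\sqrt n))$ that a Weyl polynomial of even degree has no real root \cite{CP}.

{\bf Binomial polynomials.} Here the density of roots is $\sqrt n/[\pi(1+x^2)]$ \cite{EK}. For every $n$ and all $0\leq a<b\leq\infty$ we obtain
\begin{equation}
P_0((a,b))\geq\exp\Big[-\frac{\log4}\pi\,\sqrt n\,(\arctan b-\arctan a)\Big]\;.
\end{equation}

{\bf The full real axis.} Let $q_0(n)$ be the probability that $Q_n$ has no real root. Suppose that $c_0>0$ and that $\sum_ic_i^2z^i\geq0$ for all real $z$, so that the covariance is nonnegative on $\mathbb R^2$. This holds for Kac ($d=2$), Weyl and binomial polynomials of even degree.

We apply Slepian's inequality on finite sets of nonzero points that increase to a dense set. We compare $Q_n$ with the process made of independent copies on the two half-axes. All real roots are almost surely simple, so we get $q_0(n)/2\geq[P_0((0,\infty))/2]^2$. Hence
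\begin{equation}\label{fullaxis}
q_0(n)\geq\tfrac12\,4^{-\langle N(\mathbb R)\rangle}\;.
\end{equation}
For binomial polynomials this reads $q_0(n)\geq\frac12\,4^{-\sqrt n}$ for every even $n$.

\subsubsection{Partial survival}

Schehr and Majumdar refine Eq.~(\ref{MF}) by expanding $\log\langle p^N\rangle$ in powers of $\epsilon=1-p$ and then setting $\epsilon=1$, following Ref.~\cite{MB}. For an admissible process, Eq.~(\ref{mixture}) gives the identity
\begin{equation}\label{partial}
\langle p^N\rangle=\langle e^{-sM}\rangle\;,\qquad s=\log\frac2{1+p}\;,\qquad-1<p\leq1\;.
\end{equation}
Thus $\langle p^N\rangle$ is positive on this whole range, including negative $p$, and $-\log\langle p^N\rangle$ is concave in $s$. The first order in $s$ is a rigorous bound, $-\log\langle p^N\rangle\leq2\mu s$. The gap probability corresponds to $s=\log2$.

The following numerical remark is an approximation, for which we have no error estimate. Equation (\ref{mixture}) gives $\Var M=4\Var N-2\mu$. Truncating at second order in $s$ therefore gives
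\[
-\log P_0\approx\mu\log4-(\log2)^2\,(2\Var N-\mu)\;.
\]
With the variances used in Ref.~\cite{SM}, this yields $\theta(2)\approx0.1860$ and $\theta_\infty\approx0.4193$. The second order in $\epsilon$ uses the same data and yields $0.1809$ and $0.3865$. The exact value of $\theta(2)$ is $0.1875$, and the simulated value of $\theta_\infty$ is $0.417(3)$.

\subsection{Probability of $k$ roots: an envelope for the large deviation function}

Reference \cite{SM} proposes the scaling form $\log P_k\simeq-\mu\,\varphi(k/\mu)$, with a function $\varphi$ that depends on the model. Define
\begin{equation}
\varphi^*(y)=y\log y+(2-y)\log(2-y)\;,\qquad0\leq y<2\;,
\end{equation}
with $0\log0=0$.

{\bf Theorem 4.} {\it Consider a sequence of admissible processes and intervals, with finite means $\mu\to\infty$, such that $N/\mu\to1$ in probability. If the integers $k$ satisfy $k/\mu\to y\in[0,2)$, then
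\begin{equation}\label{envelope}
\limsup\Big[-\frac1\mu\log P_k(I)\Big]\leq\varphi^*(y)\;.
\end{equation}
There is such a sequence of polynomials (\ref{poly}), with $I=(0,\infty)$, for which the limit exists and equals $\varphi^*(y)$ for every $y\in[0,2)$.}

The hypothesis $N/\mu\to1$ holds whenever $\Var N=o(\mu^2)$. Examples are Kac polynomials on $(0,1)$ and binomial polynomials on a fixed interval of the positive axis, whose variances are recalled in Ref.~\cite{SM}.

{\it Proof.} Given $M$, the variable $2N$ has mean $M$ and variance $M$. So $\langle(M-2N)^2\rangle=2\mu$, and $M/\mu\to2$ in probability. Choose $\delta\to0$ so slowly that $\Prob(|M-2\mu|\leq\delta\mu)\to1$. Uniformly on this event, Stirling's formula gives
\[
\log\Big[\binom Mk2^{-M}\Big]=-\mu\,\varphi^*(y)+o(\mu)\;.
\]
Restricting the average in Eq.~(\ref{mixture}) to this event proves Eq.~(\ref{envelope}).

For equality, let $n\to\infty$ and take $c_i=R_n^{-i^2}$, with $R_n$ so large that the event (\ref{ER}) fails with probability at most $4^{-n}$. On that event $N$ is the number of sign changes of $(a_0,\dots,a_n)$. Hence $P_k=\binom nk2^{-n}+O(4^{-n})$ and $\mu=n/2+o(1)$. The law of large numbers gives $N/\mu\to1$, and Stirling's formula gives the limit. \eop

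\subsection{Role of the hypotheses}

{\bf The retention probability $1/2$ cannot be lowered.} Suppose that at least two weights $c_i$ are nonzero. The parity of $N((0,\infty))$ is fixed by the signs of the lowest and highest nonzero coefficients, so $\langle(-1)^N\rangle=0$. If the roots were obtained by keeping each of $M'$ points with probability $0<q<1/2$, then $M'$ would be finite and $\langle(-1)^N\rangle=\langle(1-2q)^{M'}\rangle>0$.

{\bf The half-line cannot be replaced by the line.} If $n\geq2$ is even and $c_0c_n>0$, the number of real roots is almost surely even and is not always zero. This is impossible for a half-thinning. Binomial polynomials of even degree thus show that a nonnegative covariance is not sufficient in Theorem 1.

Some condition on the weights is also needed in Eq.~(\ref{fullaxis}). For $c_i=R^{-i^2}$, on the event (\ref{ER}), $Q_n(\pm x_i)$ has the sign of $(\pm1)^ia_i$. There is then a root in $(x_0,x_1)$ or in $(-x_1,-x_0)$. So $q_0(n)\to0$ as $R\to\infty$, while $\langle N(\mathbb R)\rangle\leq n$.

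{\bf Gaussian scale mixtures are allowed.} Let the weights $c_i$ be random, independent of the $a_i$, and almost surely not all zero. The numbers $w(S)$ in Eq.~(\ref{weights}) are averages of their values at fixed weights, so they remain nonnegative. Appendix B applies without change. Hence Theorems 1 and 2 hold on $(0,\infty)$ for independent coefficients that are scale mixtures of centered Gaussians, such as symmetric stable, Laplace or Student variables.

{\bf Symmetry of the coefficients is not sufficient for Theorem 1.} Take $b_0+3b_1x+b_2x^2$ with independent fair signs $b_i=\pm1$, and $I=(1/3,3)$. The polynomial $1-3x+x^2$ has both its roots $(3\pm\sqrt5)/2$ in $I$. The positive roots $(\sqrt{13}\pm3)/2$ of $1\pm3x-x^2$ lie outside $I$, and $1+3x+x^2$ has no positive root. So $P_2(I)=1/4$ and $P_1(I)=0$, which is incompatible with Eq.~(\ref{mixture}).

\section{Conclusions and perspectives}

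For polynomials with independent centered Gaussian coefficients, and intervals of the positive axis, we have found the best bounds on the gap probability in terms of the mean number of roots. There is no nontrivial upper bound. The optimal lower bound is the gap probability of a binomial law, so the MF exponent of Ref.~\cite{SM} is never too small by more than a factor $\log4$. The same binomial law minimizes the variance and every other nonnegative convex average. All the lower bounds come from one fact, that the roots are a half-thinning.

Three questions remain open. First, our construction of $\Pi$ is by inclusion and exclusion. For $d=2$ the parent is described by coalescing particles, and a dynamical description for other $d$ would be of interest. Second, we do not know whether $P_0\geq4^{-\mu}$ holds on the positive axis for all independent symmetric coefficients with $Q_n\not\equiv0$. The example of Section III-D rules out only the thinning property. Third, we do not know whether the same inequality holds for every smooth centered Gaussian process with positive variance and nonnegative covariance.

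\appendix

\section{Singular covariance matrices}

We show that every nonzero symmetric $m\times m$ TN matrix $C$ is a limit of invertible symmetric TN matrices. This is Whitney's classical density argument \cite{Karlin,FJ}, which we repeat to check that it preserves symmetry.

Let $C$ have rank $r$, with $1\leq r<m$. For $0<q<1$, let $G=(q^{(i-j)^2})$. By (T4), all minors of $G$ are strictly positive. The matrix $C_1=GCG$ is symmetric, TN and of rank $r$. Since $C$ has a positive minor of order $r$, the Cauchy--Binet formula shows that all minors of order $r$ of $C_1$ are strictly positive.

Now put $C_2=C_1+qE_{11}$. A minor of $C_2$ that contains the entry $(1,1)$ equals the corresponding minor of $C_1$ plus $q$ times a minor of $C_1$ of order one less (the empty minor being $1$). The other minors are unchanged. So $C_2$ is symmetric and TN, and its leading minor of order $r+1$ is positive. As $q\to0$, $C_2\to C$. A downward induction on the rank proves the claim.

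A symmetric TN matrix has nonnegative principal minors, so it is a covariance matrix. Thus a centered Gaussian vector $X$ with covariance $C$ is a limit in law of vectors in ${\cal G}_m$. If its variances are positive, then almost surely none of its coordinates vanishes, and the orthant probabilities converge. Each $w(S)$ in Eq.~(\ref{weights}) is a fixed linear combination of orthant probabilities. Hence $w(S)\geq0$ for $X$.

\section{From grids to the continuum}

Let $X$ be admissible on $J$, and let ${\cal Z}$ be the counting measure of its zeros. For large integers $l$, consider the finite grid $2^{-l}\mathbb Z\cap J\cap[-l,l]$. Let ${\cal Z}_l$ have one point at the right end of each grid cell at whose ends $X$ has opposite signs.

Almost surely, $X$ vanishes at no dyadic point, its zeros are locally finite, and each zero is a sign change. Therefore ${\cal Z}_l\to{\cal Z}$ vaguely, almost surely. By Section III-A, ${\cal Z}_l$ has the law of the half-thinning of a point process $\Pi_l$ on the grid.

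Let $B\subset J$ be compact, and let $B'\subset J$ be a compact neighborhood of $B$. For large $l$ we have ${\cal Z}_l(B)\leq N(B')$. A half-thinning keeps at least half of the points with probability at least $1/2$. Hence, for large $l$ and every integer $r$,
\[
\Prob(\Pi_l(B)\geq2r)\leq2\Prob({\cal Z}_l(B)\geq r)\leq2\Prob(N(B')\geq r)\;.
\]
So the counts $\Pi_l(B)$ are tight for each compact $B$. This is the criterion for relative compactness in law in the vague topology \cite{Kallenberg}. A subsequence of $\Pi_l$ therefore converges in law to a locally finite point process $\Pi$.

For every continuous function $g$ with compact support in $J$ and $0\leq g<1$, the thinning relation reads
\[
\Big\langle\prod_{x\in{\cal Z}_l}\big(1-g(x)\big)\Big\rangle=\Big\langle\prod_{x\in\Pi_l}\big(1-\tfrac12g(x)\big)\Big\rangle\;.
\]
Both products are bounded, vaguely continuous functions of the configuration. The identity thus passes to the limit, with points counted with multiplicity. It says that ${\cal Z}$ and the half-thinning of $\Pi$ have the same Laplace functional, and hence the same law.

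Finally, a multiple point of $\Pi$ would remain multiple after thinning with probability at least $1/4$. Since ${\cal Z}$ is almost surely simple, so is $\Pi$.

\end{document}
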